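# A Short Proof of the Facet Theorem for Pigeon Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the polytope of partitions of the complete graph $K_n$ into clusters of at least $S$ vertices, and write $n=kS+r$ with $0\le r<S$. Ji and Mitchell studied the pigeon inequality on a vertex set $Q$ with $|Q|>k$ and $k\nmid |Q|$, and classified the cases in which it defines a facet. We give a short, self-contained proof of this classification. One construction, which deals the vertices cyclically to $k$ clusters, supplies all the partitions needed for the facets with $r\ge1$, and the dimension of the polytope need not be known beforehand. We also correct one boundary case: when $n=2S$ and $|Q|=n-1$, the inequality does define a facet.

*Key words:* clique partition; minimum cluster size; pigeon inequality; facet

## 1 Introduction

Let $G=(V,E)$ be a complete graph on $n$ vertices with weighted edges, and let $S<n$ be a positive integer. The clique partition problem with minimum clique size asks for a partition of $V$ into clusters of size at least $S$ whose internal edges have least total weight. Write $n=kS+r$ with $0\le r<S$. At most $k$ clusters can be formed, so any set $Q$ of more than $k$ vertices contains pairs that share a cluster. The pigeon inequality gives a lower bound on the number of such pairs.

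The polytope without size restrictions was studied by Grötschel and Wakabayashi [5]. Chopra and Rao [3] introduced pigeon inequalities, also called general clique inequalities, for partitions into at most $k$ clusters. Labbé and Özsoy [7] considered clusters with both lower and upper size bounds. Ales, Knippel and Pauchet [1] treated these inequalities for a fixed number of clusters, in a formulation with additional variables.

The closest work is that of Ji and Mitchell [6, Theorem 19]. For $|Q|>k$ and $k\nmid|Q|$, their theorem states that the inequality defines a facet never if $r=0$, exactly when $Q=V$ if $r=1$, and always if $r\ge2$. Their proof needs the dimension of the polytope, which they derive from the dimension of the equicut polytope [4]. It then takes an equation satisfied by the face and shows, by separate exchanges, that the coefficients are constant on each of three types of edges at a vertex. Finally it eliminates two of these constants by comparing partitions with different cluster sizes.

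The proof below needs less. We set aside one or two vertices and deal the others like cards, starting with those of $Q$. This meets the size requirement and the equality condition at the same time. When $r\ge2$, it lets us set aside the two ends of *any* edge not inside $Q$, and two equations then show that the coefficient of that edge is zero. The types of outside edges need not be distinguished, and no constants remain to be eliminated. Full dimensionality comes out as a consequence.

The local comparisons are not new. Moving one vertex between two clusters, and the swap in step (a) below, come from Chopra and Rao [3] and are also used in [6]. The four-partition test in step (b) is a standard device for cut polytopes [2], and it appears for partitions as Lemma 3.1 of [1]. Our contribution is to apply it to all outside edges through a single construction. No result from these papers is assumed. Our comparison of proofs is with [6], as we have not had access to the proofs in [7].

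We prove every assertion of the theorem of [6] except its claim for $n=2S$, $|Q|=n-1$. That claim is false, and we prove the opposite. Example I gives a counterexample on four vertices.

### 1.1 Notation and Definitions

A partition of $V$ is **feasible** if each of its clusters has at least $S$ vertices. In particular, the one-cluster partition $\{V\}$ is feasible, as it is in the formulation of [6]. The **incidence vector** $x\in\{0,1\}^E$ of a partition has $x_{uv}=1$ exactly when $u$ and $v$ share a cluster. We identify partitions with their incidence vectors and write $R=R(G,S)$ for the convex hull of the feasible ones.

For $Q\subseteq V$, let $E(Q)$ be the set of edges with both ends in $Q$, and let $x(Q)=\sum_{e\in E(Q)}x_e$. For $b\in\mathbb R^E$ and $v\notin N\subseteq V$, let $b(v,N)=\sum_{u\in N}b_{uv}$. We use $N+u$ and $N-u$ for adding and deleting a vertex.

A **facet** of $R$ is a face of dimension $\dim R-1$. A face strictly contained in another proper face is therefore not a facet.

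## 2 Pigeon Inequalities

### 2.1 Tight Partitions

Let $Q\subseteq V$ have size $p=tk+q$, where $t\ge1$ and $0\le q<k$. The **pigeon inequality** on $Q$ is

$$x(Q)\ \ge\ \gamma:=(k-q)\binom t2+q\binom{t+1}2. \tag{1}$$

A feasible partition is **tight** for $Q$ if it satisfies (1) with equality. The first lemma is the usual counting argument.

**Lemma 1** *Inequality (1) is valid for $R$. A feasible partition is tight for $Q$ if and only if it has $k$ clusters, each containing $t$ or $t+1$ vertices of $Q$.*

**PROOF.** A feasible partition has at most $k$ clusters. Add empty clusters to make exactly $k$, and let $a_i$ be the number of vertices of $Q$ in the $i$th. Summing the identity

$$\binom{a_i}2=\tfrac12(a_i-t)(a_i-t-1)+ta_i-\binom{t+1}2$$

and using $tp-k\binom{t+1}2=\gamma$, we obtain

$$x(Q)-\gamma=\tfrac12\sum_{i=1}^k(a_i-t)(a_i-t-1).$$

Each term is nonnegative, and vanishes exactly when $a_i\in\{t,t+1\}$. Since $t\ge1$, equality leaves no cluster empty. ∎

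Let $F(Q)$ be the face of $R$ defined by (1), that is, the convex hull of the tight partitions. The second lemma is the construction on which the proof rests.

**Lemma 2** *Suppose $q\ge1$. Let $Z\subseteq V$ satisfy $|Z|\le r$ and $|Z\cap Q|\le1$. List $V\setminus Z$ in any order that puts the vertices of $Q\setminus Z$ first, and deal the list cyclically to $N_1,N_2,\dots,N_k$. Put $A=N_{k-1}$ and $B=N_k$. Then every way of adding each vertex of $Z$ to $A$ or to $B$ gives a tight partition.*

**PROOF.** At least $n-r=kS$ vertices are dealt, so each $N_i$ receives at least $S$. Of the dealt vertices, the first $tk+q-|Z\cap Q|$ are those in $Q$, so each $N_i$ receives $t$ or $t+1$ of them. If $Z$ contains a vertex of $Q$, only the first $q-1\le k-2$ clusters receive $t+1$. Then $A$ and $B$ each receive $t$, and either can take that vertex. Now apply Lemma 1. ∎

### 2.2 Pigeon Facets of $R(G,S)$

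**Theorem 3** *Let $n=kS+r$ with $0\le r<S$, and let $Q\subseteq V$ have size $p=tk+q$ with $t\ge1$ and $1\le q<k$. Then (1) is valid for $R(G,S)$, and the following hold.*

*(i) If $r=0$, it does not define a facet, unless $k=2$ and $p=n-1$, in which case it does.*

*(ii) If $r=1$, it defines a facet if and only if $Q=V$.*

*(iii) If $r\ge2$, it defines a facet.*

**PROOF.** Validity is Lemma 1. Write $F=F(Q)$ and $m=n-p$. The hypotheses give $k\ge2$ and $p\ge k+1\ge3$. They also give $S\ge2$, since $S=1$ would mean $k=n$. The partition $\{V\}$ is feasible and not tight, so $F\ne R$. We cannot have $r=m=0$, because $k\nmid p$. The following three cases are therefore exhaustive.

**Case I: $r\le1$ and $r+m\ge2$.** We show that $F$ is not a facet.

Every feasible partition with $k$ clusters has cluster sizes $S+r,S,\dots,S$. By Lemma 1 applied to $V$, these are exactly the partitions tight for $V$. Hence $F\subseteq F(V)\subsetneq R$.

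List $V$ with $Q$ first, and cut the list into consecutive blocks of sizes $S+r,S,\dots,S$. This partition lies in $F(V)$. The numbers of vertices of $Q$ in its first and last blocks differ by

$$\min\{p,S+r\}-\max\{0,S-m\}=\min\{p,\ S+r,\ n-S,\ r+m\}\ \ge\ 2,$$

so it is not tight for $Q$. Thus $F\subsetneq F(V)\subsetneq R$.

**Case II: $r=0$ and $m=1$.** Here $t=S-1$, and the tight partitions are exactly those with $k$ clusters of size $S$.

If $k=2$, the only other feasible partition is $\{V\}$. So $R$ is a pyramid with base $F$, and $F$ is a facet.

If $k\ge3$, fix a vertex $v$, and let $D$ be the face defined by the valid inequality $\sum_{u\ne v}x_{uv}\ge S-1$. It contains $F$ but not $\{V\}$. It also contains a partition into two clusters of sizes $S$ and $n-S$, with $v$ in the first, and this partition is not tight. Thus $F\subsetneq D\subsetneq R$, and $F$ is not a facet.

**Case III: $r\ge2$, or $r=1$ and $Q=V$.** We show that $F$ is a facet.

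The face $F$ is nonempty by Lemma 2. Let $b^Tx=\beta$ be any equation satisfied by all of $F$. Moving a vertex $v$ from a cluster $N+v$ to a cluster $N'$ changes $b^Tx$ by $b(v,N')-b(v,N)$. If both partitions are tight, this change is zero.

(a) *$b$ is constant on $E(Q)$.* Take distinct $u,v,w\in Q$, and use Lemma 2 with $Z=\{v\}$. Since $|Q-v|\ge k$, we may put $u$ and $w$ in positions $k-1$ and $k$ of the list, so that $u\in A$ and $w\in B$. We may also interchange $u$ and $w$ in the list. Comparing the two placements of $v$ for each list gives

$$b(v,A)=b(v,B),\qquad b(v,A-u+w)=b(v,B-w+u).$$

Subtraction yields $b_{uv}=b_{vw}$. So adjacent edges of $E(Q)$ have equal coefficients. Two disjoint edges of $E(Q)$ are both adjacent to a third, and the claim follows.

(b) *$b$ vanishes outside $E(Q)$.* Let $uv\notin E(Q)$. Then $Q\ne V$, so $r\ge2$ and Lemma 2 applies with $Z=\{u,v\}$. Compare the two placements of $v$, first with $u$ added to $A$ and then with $u$ added to $B$:

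$$b(v,A)+b_{uv}=b(v,B),\qquad b(v,A)=b(v,B)+b_{uv}.$$

Hence $b_{uv}=0$.

By (a) and (b), every equation satisfied by $F$ is a multiple of $x(Q)=\gamma$. The affine hull of $F$ is therefore this hyperplane, and $\dim F=|E|-1$. Since $F$ is a proper face, $\dim R=|E|$ and $F$ is a facet. ∎

Two examples illustrate the exception in (i) and the construction in (iii).

**Example I: the exceptional facet.** Let $V=\{1,2,3,4\}$, $S=2$ and $Q=\{1,2,3\}$, so that $k=2$ and $r=0$. The polytope $R$ is a tetrahedron whose vertices are the three perfect matchings and the all-ones vector. The pigeon inequality $x_{12}+x_{13}+x_{23}\ge1$ is tight at the three matchings and not at the fourth vertex. It therefore defines a facet, contrary to Theorem 19(i) of [6]. The argument there shows that every tight partition meets the size constraints with equality. When $n=2S$, however, those equalities themselves describe a facet.

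**Example II: isolating one edge.** Let $V=\{1,\dots,8\}$, $S=3$ and $Q=\{1,2,3\}$, so that $k=r=2$. For the edge $\{3,8\}$, dealing the list $1,2,4,5,6,7$ gives $A=\{1,4,6\}$ and $B=\{2,5,7\}$. Lemma 2 produces the tight partitions

$$13468\,|\,257,\qquad 146\,|\,23578,\qquad 1346\,|\,2578,\qquad 1468\,|\,2357.$$

The sum of the first two incidence vectors minus the sum of the last two is twice the unit vector of the edge $\{3,8\}$. This is step (b) in vector form.

## 3 Conclusions

We have determined when the pigeon inequality on a set $Q$ with $|Q|>k$ and $k\nmid|Q|$ defines a facet of $R(G,S)$, using only counting and linear algebra. The proof also explains the role of the remainder $r$, which is the number of vertices that can be held back while $k$ clusters are filled. One spare vertex makes the coefficients inside $Q$ equal, and two spare vertices make all the other coefficients zero.

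## References

[1] Z. Ales, A. Knippel, and A. Pauchet. On the polyhedron of the K-partitioning problem with representative variables. arXiv:1411.6283, 2014.

[2] F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36:157–173, 1986.

[3] S. Chopra and M. R. Rao. The partition problem. *Mathematical Programming*, 59:87–115, 1993.

[4] M. Conforti, M. R. Rao, and A. Sassano. The equipartition polytope I. *Mathematical Programming*, 49:49–70, 1990.

[5] M. Grötschel and Y. Wakabayashi. Facets of the clique partitioning polytope. *Mathematical Programming*, 47:367–387, 1990.

[6] X. Ji and J. E. Mitchell. The clique partition problem with minimum clique size requirement. Technical report, Department of Mathematical Sciences, Rensselaer Polytechnic Institute, May 2005.

[7] M. Labbé and F. A. Özsoy. Size-constrained graph partitioning polytopes. *Discrete Mathematics*, 310(24):3473–3493, 2010.
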